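# ON THE STRONGEST FIRST ORDER OPTIMALITY CONDITION FOR SMOOTH MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a standard nonlinear program, the Fritz John conditions describe exactly which function values and gradients can occur at a local minimizer. For mathematical programs with equilibrium constraints, Fritz John-type M-stationarity does not, even in its directional form. We give an exact description for finite-dimensional programs with continuously differentiable data. It requires a winning strategy in a game on a finite simplicial complex, built from the linear relations among the gradients. The same condition is exact for $C^\infty$ data, but not for merely differentiable data. For fixed dimensions and active sets, it is closed and semialgebraic. It yields the weakest assumptions on values and gradients that guarantee the MPEC-Abadie constraint qualification, or M-stationarity of local minimizers. If the space of linear relations has dimension at most two, it reduces to an explicit multiplier rule. No decision algorithm is claimed for the general case.

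## 1 Introduction

This paper concerns the *mathematical program with equilibrium constraints* (MPEC)

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0,
\end{aligned}\tag{1}
$$

with $z\in\mathbb R^n$. Unless stated otherwise, all functions are of class $C^1$.

Flegel and Kanzow [4], completing an argument of Ye [16], proved two results about local minimizers of (1). A Fritz John form of M-stationarity always holds, and M-stationarity itself holds under the Abadie-type constraint qualification MPEC-ACQ. The assumption was later weakened to one of Guignard type [5]. The conclusion was refined as well, by directional multipliers [8], Q-stationarity [1], repeated linearization [9], and smaller multiplier sets [11].

Constraint qualifications of Abadie or Guignard type involve the tangent cone, which the gradients do not determine. If only the values and gradients at a feasible point are known, two questions remain.

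1. Which values and gradients can occur at a local minimizer? The answer is the strongest possible first order necessary condition.
2. Which values and gradients of the constraints guarantee MPEC-ACQ, or guarantee that a local minimizer is M-stationary?

Without complementarity constraints, the Fritz John conditions answer the first question. Indeed, let a nonzero Fritz John multiplier at $z^*$ be given, and add $\|z-z^*\|_2^2$ to $f$ and to each $g_i$, and $\lambda_i^h\|z-z^*\|_2^2$ to each $h_i$. If the data were affine to begin with, this makes $z^*$ a local minimizer. For MPECs, the corresponding statement about M-multipliers is false, even if one exists for every critical direction (Example 4.6).

We answer both questions by means of a condition which we call *E-stationarity*, for "exact". Our main result, Theorem 3.7, says that a feasible point is E-stationary if and only if it is a local minimizer of some $C^1$ program with the same values and gradients. That program can then be chosen of class $C^\infty$, with all higher derivatives zero at the point. Conversely, a point which is not E-stationary cannot be made a local minimizer by perturbations that vanish there and have Lipschitz constant below a fixed positive threshold. The proof applies to every constraint set that is a finite union of polyhedra.

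The closest earlier work of which we are aware is the following. Gfrerer [7] found a first order condition for metric subregularity which is, in a similar sense, the weakest possible. Gowda and Pang [10] used degree theory to give sufficient conditions for solutions of complementarity problems to persist. Franek and Krčál [6] characterized when the zeros of a piecewise linear map can be removed by a small *continuous* perturbation. Solvability of linear complementarity problems under *constant* perturbations is the subject of the theory of Q-matrices, see Kelly and Watson [13]. The remainder terms of $C^1$ functions lie between these two classes of perturbations, and neither class gives the correct answer here (Examples 4.7 and 4.8). Our game captures the intermediate case. Its notion of a nonanticipative strategy with delay is borrowed from differential games, see, e.g., [3].

Section 2 reduces the problem to an equation on a polyhedral cone. Section 3 introduces the game and proves the main result. Section 4 derives the constraint qualifications and the multiplier rule, and gives examples.

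We use the following notation. The symbol $\|\cdot\|$ is the maximum norm, and Lipschitz constants refer to it unless stated otherwise. A Lipschitz map on a subset therefore extends to the whole space with the same constant and the same bound (apply McShane's formula to each component and truncate). We write $a_+:=\max\{a,0\}$ componentwise, and $\operatorname{supp}a$ for the set of indices with $a_i\neq0$. A map is *flat* if it is $C^\infty$ and vanishes at the origin together with all its derivatives. Simplices of a complex are identified with their vertex sets, and the empty set counts as a simplex.

## 2 Preliminaries

We fix a feasible point $z^*$ and normalize $z^*=0$ and $f(0)=0$. As in [4], let $\mathcal I_g:=\{i\mid g_i(0)=0\}$ and

$$
\alpha:=\{i\mid H_i(0)>0\},\qquad \beta:=\{i\mid G_i(0)=H_i(0)=0\},\qquad \gamma:=\{i\mid G_i(0)>0\}.
$$

With $\mathcal C:=\{(a,b)\in\mathbb R^2_+\mid ab=0\}$, put

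$$
F_c:=\big(g_{\mathcal I_g},\,(h,G_\alpha,H_\gamma),\,(G_i,H_i)_{i\in\beta}\big),\qquad \Lambda_c:=\mathbb R_-^{|\mathcal I_g|}\times\{0\}\times\mathcal C^{|\beta|}.
$$

Near the origin, feasibility means $F_c(z)\in\Lambda_c$. Let $L_c:=F_c'(0)$. The *MPEC-linearized cone* is $\mathcal T^{lin}:=\{d\mid L_cd\in\Lambda_c\}$. It contains the tangent cone of the feasible set at $0$, and *MPEC-ACQ* means that the two cones are equal.

Consider the system

$$
\begin{gathered}
\lambda^f\nabla f(0)+g'(0)^T\lambda^g+h'(0)^T\lambda^h-G'(0)^T\lambda^G-H'(0)^T\lambda^H=0,\\
\lambda^f\ge0,\quad \lambda^g\ge0,\quad g(0)^T\lambda^g=0,\quad \lambda^G_\gamma=0,\quad\lambda^H_\alpha=0.
\end{gathered}\tag{2}
$$

A nonzero solution is a *Fritz John M-multiplier* if, for each $i\in\beta$, the numbers $\lambda_i^G,\lambda_i^H$ are both positive or have product zero. The origin is *M-stationary* if there is such a multiplier with $\lambda^f=1$.

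A *branch* of (1) is obtained by requiring, for each $i\in\beta$, one of $G_i,H_i$ to be zero and the other to be nonnegative. Its Fritz John multipliers are the nonzero solutions of (2) in which the multipliers of these inequalities are nonnegative.

**Definition 2.1** *Two programs of the form (1)* agree to first order *if corresponding functions have the same values and gradients at the origin.*

We now include the objective function and set

$$
F:=(f,F_c):\mathbb R^n\to\mathbb R^N,\qquad \Lambda:=\mathbb R_-\times\Lambda_c,\qquad L:=F'(0).
$$

The origin is a strict local minimizer exactly when it is an isolated solution of $F(z)\in\Lambda$. Let $k:=N-\operatorname{rank}L$, and let the rows of $\Pi\in\mathbb R^{k\times N}$ be a basis of $\ker L^T$. These rows are the linear relations among the gradients, and $\ker\Pi=\operatorname{range}L$. The usual Lyapunov–Schmidt reduction leads to the system

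$$
\Pi y=e(y),\qquad y\in\Lambda. \tag{3}
$$

**Lemma 2.2** *There are $\rho_1,C_1>0$, depending only on $L$ and $\Pi$, such that the following hold.*

(a) *Let $r(0)=0$, let $r$ have Lipschitz constant $\rho\le\rho_1$ near $0$, and let $0$ be an isolated solution of $Lz+r(z)\in\Lambda$. Then $0$ is an isolated solution of (3) for some $e$ with $e(0)=0$ and Lipschitz constant $C_1\rho$ near $0$.*

(b) *If $0$ is an isolated solution of (3) for a flat $e$, then $0$ is an isolated solution of $Lz+r(z)\in\Lambda$ for a flat $r$.*

**Proof.** (a) Restricting $z$ to a complement of $\ker L$, we may assume that $L$ has a left inverse $L^+$. Then $y\mapsto(L^+y,\Pi y)$ is a linear isomorphism. If $\|L^+\|\rho\le\frac12$, the map $z\mapsto z+L^+r(z)$ has a local inverse $\zeta$ with Lipschitz constant $2$. Put $e(y):=\Pi r(\zeta(L^+y))$.

Let $y$ be a small solution of (3), and let $z:=\zeta(L^+y)$. Both $L^+$ and $\Pi$ annihilate $y-Lz-r(z)$. Hence $Lz+r(z)=y\in\Lambda$, so $z=0$ and $y=0$.

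(b) Suppose first that $L$ is injective. The map $y\mapsto(L^+y,\Pi y-e(y))$ is a linear isomorphism plus a flat map, and so is its local inverse. Let $F_1(z)$ be the preimage of $(z,0)$. Then $F_1-L$ is flat. If $z$ is small and $F_1(z)\in\Lambda$, then $F_1(z)$ solves (3). Thus $F_1(z)=0$ and $z=L^+F_1(z)=0$.

In general, write $z=z_0+z_1$ with $z_0\in\ker L$ and $z_1$ in a complement, and construct $F_1$ on that complement. Use the map $F_1(z_1)+(\vartheta(z_0),0,\dots,0)$, where $\vartheta$ is flat and positive away from $0$. If this vector lies in $\Lambda=\mathbb R_-\times\Lambda_c$, then so does $F_1(z_1)$. Hence $z_1=0$, and then $\vartheta(z_0)\le0$ gives $z_0=0$. A cutoff makes the flat remainder globally defined. $\square$

From here up to Theorem 3.5, $\Lambda\subseteq\mathbb R^N$ may be any finite union of convex polyhedral cones, and $\Pi$ any $k\times N$ matrix. Let

$$
X:=\{y\in\Lambda\mid\|y\|=1\},
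$$

and choose a cube $Q:=[-R,R]^k\supseteq\Pi X$ with $R\ge1$. The next lemma is standard, see [15, Chapter 2]. We recall the construction because we need the bound.

**Lemma 2.3** *There are triangulations $\mathcal K$ of $X$ and $\mathcal B$ of $Q$ such that the origin is a vertex of $\mathcal B$ and $\Pi:\mathcal K\to\mathcal B$ is simplicial. Their numbers of vertices can be bounded in terms of $\Lambda$ and $k$ alone.*

**Proof.** Fix a polytopal complex with support $X$. Cut $Q$ by the coordinate hyperplanes and, for each cell $P$ of that complex, by hyperplanes defining the polytope $\Pi P$. The number of hyperplanes needed is bounded independently of $\Pi$.

The sets $P\cap\Pi^{-1}(P')$, with $P'$ a cell of the subdivided cube, form a polytopal complex. Each of its cells is mapped onto a cell of the cube. Choose a relative interior point in every cell of the cube, and a relative interior preimage of that point in every cell mapped onto it. The derived subdivisions with respect to these points are the required triangulations. $\square$

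Let $V$ be the vertex set of $\mathcal B$, let $o\in V$ be the origin, and let $\nu:=|V|$. We denote by $b:Q\to\mathbb R^V_+$ the map that assigns to a point its barycentric coordinates. It is piecewise linear, so there is $\kappa\ge1$ with

$$
\|b(a)-b(a')\|_1\le\kappa\|a-a'\|\qquad\forall a,a'\in Q. \tag{4}
$$

We also need a familiar way of producing flat functions.

**Lemma 2.4** *On $\mathbb R^N\setminus\{0\}$, let finitely many $C^\infty$ functions $\varphi_u$ and a continuous function $m>0$ be given. Then there is a $C^\infty$ function $\sigma$ with $0<\sigma\le m$ such that every $\sigma\varphi_u$, extended by zero, is flat.*

**Proof.** Take a locally finite smooth partition of unity $(\chi_i)_{i\ge1}$ on $\mathbb R^N\setminus\{0\}$ with compact supports. Choose $c_i>0$ such that $c_i\le m$ on the support of $\chi_i$ and $\|c_i\chi_i\varphi_u\|_{C^i}\le2^{-i}$ for all $u$. Put $\sigma:=\sum_ic_i\chi_i$. The series for $\sigma\varphi_u$ converges uniformly with all derivatives, and each term vanishes near $0$. $\square$

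## 3 E-stationarity

For $v\in V$, let $K_v$ be the set of vertices of $\mathcal K$ that are mapped to $v$. If there are none, let $K_v$ consist of one dummy element which belongs to no simplex of $\mathcal K$. Let $\Delta_v$ be the set of probability vectors on $K_v$, and put $\Xi:=\prod_{v\in V}\Delta_v$.

The game is played as follows. An opponent secretly chooses $\xi\in\Xi$, and a clock runs down from $1$ to $0$. Whenever we call a vertex $v$, the component $\xi_v$ is revealed, and we may use this information after a delay. The vertex $o$ is called at the start. All called vertices must form a simplex of $\mathcal B$, so there are at most $k$ further calls. We win if the revealed components do not fit into one simplex of $\mathcal K$. In the definition below, $q_v$ is the time at which $v$ is called, and $q_v=0$ means that it is never called.

**Definition 3.1** *A* strategy *is a continuous map $q:\Xi\to[0,1]^V$ with the following properties.*

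(S1) *For every $\xi$, we have $q_o(\xi)=1$, and $\operatorname{supp}q(\xi)$ is a simplex of $\mathcal B$.*

(S2) *There is $\delta>0$ such that, for all $s\ge0$ and $\xi,\xi'\in\Xi$,*

$$
\xi'_v=\xi_v\ \text{ for all } v \text{ with } q_v(\xi)>s+\delta\quad\Longrightarrow\quad(q(\xi')-s)_+=(q(\xi)-s)_+ .
$$

*The strategy is* winning *if there is no $\xi$ for which $\bigcup\{\operatorname{supp}\xi_v\mid q_v(\xi)>0\}$ is a simplex of $\mathcal K$.*

This definition involves only the two abstract complexes, the map between their vertex sets, and the vertex $o$. It does not refer to coordinates, derivatives, or Lipschitz constants.

We first observe that very late calls are not needed.

**Lemma 3.2** *Let $t:\Xi\to\mathbb R_+^V$ be continuous, and put $S_\varepsilon(\xi):=\bigcup\{\operatorname{supp}\xi_v\mid t_v(\xi)>\varepsilon\}$. If $S_0(\xi)$ is never a simplex of $\mathcal K$, then the same is true of $S_\varepsilon(\xi)$ for all sufficiently small $\varepsilon>0$.*

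**Proof.** We have $S_\varepsilon(\xi')\supseteq S_\varepsilon(\xi)$ for $\xi'$ near $\xi$, and a set containing a non-simplex is a non-simplex. Hence the sets $\{\xi\mid S_\varepsilon(\xi)\notin\mathcal K\}$, $\varepsilon>0$, are open. They increase as $\varepsilon$ decreases, and they cover the compact set $\Xi$. $\square$

The next proposition extracts a strategy from a single Lipschitz perturbation.

**Proposition 3.3** *Let $\eta:=1/(5\kappa\nu)$. Suppose that $e:X\to\mathbb R^k$ has Lipschitz constant $\eta$, that $\|e(y)\|\le\eta$, and that $\Pi y\ne e(y)$ for all $y\in X$. Then a winning strategy exists.*

**Proof.** Extend $e$ to $\mathbb R^N$ with the same Lipschitz constant and bound. Its values lie in $Q$. Let $\bar\xi_v\in\mathbb R^N$ be the convex combination of the points of $K_v$ with weights $\xi_v$, where dummy elements are placed at the origin. Then $\|\bar\xi_v\|\le1$.

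*Step 1: a truncated fixed point problem.* For $\xi\in\Xi$ and $t\ge0$, consider the equation

$$
\mu=b\Big(e\Big(\sum_{v\in V}(\mu_v-t)_+\,\bar\xi_v\Big)\Big),\qquad\mu\in\mathbb R^V. \tag{5}
$$

By (4), passing from $(\mu,t)$ to $(\mu',t')$ changes the right-hand side by at most $\frac1{5\nu}\big(\|\mu-\mu'\|_1+\nu|t-t'|\big)$ in the 1-norm. Hence (5) has a unique solution $\mu(\xi,t)\ge0$. It is continuous in $(\xi,t)$ and satisfies

$$
\|\mu(\xi,t)-\mu(\xi,t')\|_1\le\tfrac14|t-t'|,\qquad\|\mu(\xi,t)-b(0)\|_1\le\tfrac15. \tag{6}
$$

Uniqueness also gives

$$
\xi'_v=\xi_v\ \text{ for all } v \text{ with }\mu_v(\xi,t)>t\quad\Longrightarrow\quad\mu(\xi',t)=\mu(\xi,t). \tag{7}
$$

*Step 2: calling times.* By (6), the map $t\mapsto2\mu_v(\xi,t)$ is a contraction of $[0,\infty)$. Let $t_v(\xi)$ be its fixed point. It is continuous in $\xi$, and (6) gives $t_o\ge\frac85$ and $t_v\le\frac25$ for $v\ne o$. Moreover,

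$$
t_v(\xi)>t\iff2\mu_v(\xi,t)>t. \tag{8}
$$

In particular, $\{v\mid t_v(\xi)>0\}=\operatorname{supp}\mu(\xi,0)$, which is a simplex of $\mathcal B$.

Suppose that $\bigcup\{\operatorname{supp}\xi_v\mid t_v(\xi)>0\}$ were a simplex of $\mathcal K$. Then $y:=\sum_v\mu_v(\xi,0)\bar\xi_v$ would lie in $X$, and (5) would give

$$
e(y)=\sum_v\mu_v(\xi,0)\,v=\Pi y,
$$

contrary to our assumption. Thus Lemma 3.2 applies. Fix $\varepsilon\in(0,\frac12]$ as provided there.

*Step 3: the delay.* We claim that, for every $s'>0$,

$$
\xi'_v=\xi_v\ \text{ for all } v \text{ with }t_v(\xi)>\tfrac32s'\quad\Longrightarrow\quad(t_u(\xi')-s')_+=(t_u(\xi)-s')_+\quad\forall u. \tag{9}
$$

Let $t\ge s'$ and $\mu_v(\xi,t)>t$. By (6),

$$
2\mu_v(\xi,\tfrac32t)>2t-\tfrac14t>\tfrac32t,
$$

so (8) gives $t_v(\xi)>\frac32t\ge\frac32s'$. Therefore (7) shows that $\mu(\xi',t)=\mu(\xi,t)$ for all $t\ge s'$. The contractions defining $t_u(\xi)$ and $t_u(\xi')$ thus coincide on $[s',\infty)$. If one has its fixed point there, the other has the same fixed point. This proves (9).

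*Step 4: the strategy.* Put $q_v:=\min\{1,(t_v-\varepsilon)_+\}$ and $\delta:=\varepsilon/2$. By Step 2, $q$ satisfies (S1) and the winning condition.

To check (S2), suppose first that $s+\delta\ge1$. Then $s\ge\frac34$, and $(q-s)_+$ is constant. Otherwise, put $s':=s+\varepsilon$. Then $t_v(\xi)>\frac32s'$ implies $q_v(\xi)>s+\delta$, and

$$
(q_u-s)_+=\min\{1-s,(t_u-s')_+\}.
$$

Hence (S2) follows from (9). $\square$

For the converse, we translate time into order of magnitude. Calling $v$ adds a positive multiple of $v$ to the perturbation, and later calls receive much smaller multiples. A solution of (3) must then put positive weight on the vertices in $K_v$. This weight reveals $\xi_v$ to the terms of smaller order.

**Proposition 3.4** *If a winning strategy exists, then there is a flat map $e:\mathbb R^N\to\mathbb R^k$ for which $y=0$ is the only solution of (3).*

**Proof.** Let $q$ be a winning strategy with delay $\delta$. Choose $\varepsilon>0$ according to Lemma 3.2, applied to $q$, and $J\in\mathbb N$, such that $\varepsilon+1/J\le\delta$. Put $s_j:=1-j/J$ and $\omega:=1/(8\kappa\nu R)$.

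For $y\in\Lambda\setminus\{0\}$, let $x(y)$ be the vector of barycentric coordinates of $y/\|y\|$ in $\mathcal K$. Let $x^v(y)$ be the block belonging to $K_v$ (zero for a dummy element), and put $\mu_v(y):=\|x^v(y)\|_1$. Since $\Pi$ is simplicial,

$$
\mu(y)=b\big(\Pi y/\|y\|\big). \tag{10}
$$

*Step 1: construction.* Put $\sigma_0(y):=\|y\|$, and fix some $\xi^0\in\Xi$. For $j=1,\dots,J$, proceed as follows. Let $m_j:=\sigma_{j-1}/(2\sigma_0)$, and define a continuous map $\xi^j:\Lambda\setminus\{0\}\to\Xi$ by

$$
\xi^j_v:=\frac{x^v+(m_j-\mu_v)_+\,\xi^0_v}{\max\{\mu_v,m_j\}} .
$$

Thus $\xi_v^j=x^v/\mu_v$ wherever $\mu_v\ge m_j$.

For $u\ne o$, the sets

$$
\{y\in\Lambda\setminus\{0\}\mid q_u(\xi^j(y))\le s_j\}\quad\text{and}\quad\{y\in\Lambda\setminus\{0\}\mid q_u(\xi^j(y))\ge s_j+\varepsilon\}
$$

are disjoint and closed in $\mathbb R^N\setminus\{0\}$. Choose a $C^\infty$ function $\varphi_{j,u}:\mathbb R^N\setminus\{0\}\to[0,1]$ equal to $0$ on the first set and to $1$ on the second. After that, use Lemma 2.4 to choose $\sigma_j$ with $0<\sigma_j\le\omega\sigma_{j-1}$ such that all $\sigma_j\varphi_{j,u}$ are flat.

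Finally, define the flat map

$$
e(y):=\sum_{j=1}^J\sum_{u\ne o}\sigma_j(y)\varphi_{j,u}(y)\,u .
$$

*Step 2: a solution follows the strategy.* Suppose that $y\ne0$ solves (3). From now on, all functions are evaluated at this $y$. Choose $\xi\in\Xi$ with $x^v=\mu_v\xi_v$ for all $v$. We prove by induction that

$$
(q(\xi^j)-s_j)_+=(q(\xi)-s_j)_+,\qquad j=1,\dots,J. \tag{11}
$$

Let $1\le j\le J+1$, and assume (11) for all smaller indices. Define

$$
c_u:=\sum_{1\le i<j}\frac{\sigma_i\varphi_{i,u}}{\sigma_0}\quad(u\ne o),\qquad c_o:=1-\sum_{u\ne o}c_u .
$$

Then $c_o\ge1-2\nu\omega\ge\frac34$. By the induction hypothesis, $c_u>0$ implies $q_u(\xi)>0$. So $\operatorname{supp}c$ is a simplex of $\mathcal B$, and $c=b(\sum_uc_uu)$. Using (4), (10) and $\Pi y=e(y)$, we obtain

$$
\|\mu-c\|_1\le\kappa\nu R\sum_{i=j}^J\frac{\sigma_i}{\sigma_0}\le\frac{\sigma_{j-1}}{4\sigma_0}. \tag{12}
$$

Now let $j\le J$, and let $v$ satisfy $q_v(\xi)>s_j+\delta$. This forces $j\ge2$. If $v=o$, then $\mu_o\ge\frac34-\frac14\ge m_j$. If $v\ne o$, then $q_v(\xi)>s_{j-1}+\varepsilon$, and the induction hypothesis gives $\varphi_{j-1,v}=1$. Hence $c_v\ge\sigma_{j-1}/\sigma_0$, and (12) again gives $\mu_v\ge m_j$. In both cases $\xi_v^j=\xi_v$. Property (S2) now yields (11) for the index $j$.

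*Step 3: contradiction.* For $j=J+1$, the sum in (12) is empty, so $\mu=c$. In particular, $\mu_o>0$. If $v\ne o$ and $q_v(\xi)>\varepsilon$, then $s_J=0$ and (11) give $\varphi_{J,v}=1$, so $\mu_v>0$. Therefore

$$
\bigcup\{\operatorname{supp}\xi_v\mid q_v(\xi)>\varepsilon\}\subseteq\operatorname{supp}x .
$$

The right-hand side is a simplex of $\mathcal K$, which contradicts the choice of $\varepsilon$. $\square$

Together, the two propositions show that a Lipschitz perturbation below a fixed threshold can be replaced by a flat one.

**Theorem 3.5** *Let $\Lambda$ be a finite union of convex polyhedral cones, let $\Pi$ be linear, and let $\eta$ be as in Proposition 3.3. Then the following are equivalent:*

(a) *a winning strategy exists;*

(b) *$0$ is an isolated solution of (3) for some flat $e$;*

(c) *$0$ is an isolated solution of (3) for some $e$ with $e(0)=0$ and Lipschitz constant $\eta$ near $0$.*

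**Proof.** Proposition 3.4 gives (a) $\Rightarrow$ (b), and (b) $\Rightarrow$ (c) is clear. Under (c), the map $y\mapsto e(ty)/t$ satisfies the assumptions of Proposition 3.3 for small $t>0$. $\square$

By (b), the existence of a winning strategy does not depend on the triangulations. It is also unaffected by a change of basis in $\mathbb R^k$. We return to the MPEC, with $\Lambda$ and $\Pi$ as in (3).

**Definition 3.6** *The origin is called* E-stationary *for (1) if the game associated with $\Lambda$ and $\Pi$ has a winning strategy.*

This is a condition on the values and gradients at the origin only. We can now state the main result.

**Theorem 3.7** *Let the origin be feasible for the MPEC (1) with $C^1$ data. There is $\rho_0\in(0,1]$, depending only on $L$ and $\Lambda$, such that the following are equivalent:*

(a) *the origin is E-stationary;*

(b) *the origin is a strict local minimizer of a $C^\infty$ program which agrees with (1) to first order, and all of whose derivatives of order at least two vanish there;*

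(c) *the origin is a local minimizer of a $C^1$ program which agrees with (1) to first order;*

(d) *the origin is a local minimizer of a program whose data differ from those of (1) by functions that vanish at $0$ and have Lipschitz constant $\rho_0$ near $0$.*

**Proof.** (a) $\Rightarrow$ (b). Theorem 3.5 and Lemma 2.2(b) give a flat $r$ such that $0$ is an isolated solution of $Lz+r(z)\in\Lambda$. Use the components of $L+r$ as data, and replace the functions that do not occur in $F$ by their linearizations.

The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) hold for every $\rho_0>0$.

(d) $\Rightarrow$ (a). Let $\rho_0:=\min\{1,\rho_1/2,\eta/(2C_1)\}$. Adding $\|z\|_2^2$ to the objective function makes the minimizer strict. The resulting map $F$ differs from $L$ by a map with Lipschitz constant $2\rho_0$ near $0$. Lemma 2.2(a) and Theorem 3.5 now give (a). $\square$

Thus every local minimizer of (1) is E-stationary, without any constraint qualification. Moreover, E-stationarity implies every condition on values and gradients that holds at all local minimizers of $C^1$ programs. This includes Fritz John-type M-stationarity [4, Theorem 3.2].

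**Remark.** The proof uses only that $\Lambda_c$ is a finite union of convex polyhedral cones. Theorem 3.7 therefore holds for all disjunctive programs in the sense of [8], for instance those with vanishing or switching constraints.

## 4 Constraint Qualifications and Multipliers

We begin with the structure of the set of gradients that can occur at a local minimizer.

**Theorem 4.1** *Fix $n$ and $\Lambda$. The set $\mathcal E$ of matrices $L\in\mathbb R^{N\times n}$ for which the origin is E-stationary is closed and semialgebraic.*

**Proof.** Let $L_j\in\mathcal E$ converge to $L$. For large $j$, the program provided by Theorem 3.7(b) for $L_j$ satisfies condition (d) for $L$. Hence $L\in\mathcal E$.

Call a *type* an isomorphism class of data consisting of two abstract complexes, a simplicial map between them, and a marked vertex of the target. By Lemma 2.3, there is a finite list of types such that every $L$ admits triangulations of a type in the list.

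Fix a type and $k\le N$. Consider the statement that there are a matrix $\Pi\in\mathbb R^{k\times N}$ of rank $k$ with $\ker\Pi=\operatorname{range}L$, a number $R\ge1$, and positions of the vertices that realize this type by triangulations of $X$ and $Q$ as in Lemma 2.3. This is a first order formula in $L$ over the reals. By the Tarski–Seidenberg theorem [2], it defines a semialgebraic set.

The existence of a winning strategy depends only on the type. Hence $\mathcal E$ is the union of some of these finitely many sets. $\square$

The proof does not tell us which types admit a winning strategy. In particular, we do not claim that a description of $\mathcal E$ can be computed.

We turn to the second question of the introduction. In the next two theorems, the values and gradients of the constraints at the origin are fixed, and constraints having these values and gradients are called *admissible*.

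**Theorem 4.2** *The following are equivalent:*

(a) *for all $C^1$ objective functions and admissible $C^1$ constraints, the origin is M-stationary whenever it is a local minimizer;*

(b) *the same holds for all $C^\infty$ objective functions and admissible $C^\infty$ constraints;*

(c) *for every linear objective function, the origin is M-stationary whenever it is E-stationary.*

**Proof.** Clearly (a) implies (b). Both stationarity concepts depend only on values and gradients. Hence (b) $\Rightarrow$ (c) follows from the implication (a) $\Rightarrow$ (b) of Theorem 3.7, and (c) $\Rightarrow$ (a) follows from its implication (c) $\Rightarrow$ (a). $\square$

For MPEC-ACQ, we localize in a direction. Let $d\in\mathcal T^{lin}$ with $\|d\|_2=1$. The *directional constraints* are obtained from $F_c(z)\in\Lambda_c$ as follows. We drop each $g_i$ with $\nabla g_i(0)^Td<0$. We replace the pair $i\in\beta$ by $H_i=0$ if $\nabla G_i(0)^Td>0$, and by $G_i=0$ if $\nabla H_i(0)^Td>0$. All remaining gradients are orthogonal to $d$.

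For $\rho>0$, let

$$
\mathcal N_\rho:=\{z\mid\|z-(d^Tz)d\|\le\rho\,d^Tz\},
$$

regarded as a system of $2n$ linear inequalities. We denote by MPEC$(d)$ the problem of minimizing $-d^Tz$ subject to the directional constraints and $z\in\mathcal N_1$.

**Theorem 4.3** *The following are equivalent:*

(a) *MPEC-ACQ holds at the origin for all admissible $C^1$ constraints;*

(b) *MPEC-ACQ holds at the origin for all admissible $C^\infty$ constraints;*

(c) *there is no $d\in\mathcal T^{lin}$ with $\|d\|_2=1$ such that the origin is E-stationary for MPEC$(d)$.*

**Proof.** Let $t_j\searrow0$ and $z^j/t_j\to d$. For large $j$, the point $z^j$ is feasible if and only if it satisfies the directional constraints. So $d$ is tangent to one of these two sets if and only if it is tangent to the other. Also, (a) clearly implies (b).

(b) $\Rightarrow$ (c). Suppose that the origin is E-stationary for MPEC$(d)$, and take the $C^\infty$ program given by Theorem 3.7(b). Complete its directional constraints to admissible constraints by using affine functions for the missing ones.

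If $d$ were tangent to the resulting feasible set, the corresponding points $z^j$ would eventually satisfy the perturbed inequalities of $\mathcal N_1$, since $d$ satisfies their linearizations strictly. They would also have negative objective value. This contradicts local minimality, so MPEC-ACQ fails.

(c) $\Rightarrow$ (a). Suppose that a unit vector $d\in\mathcal T^{lin}$ is not tangent for some admissible $C^1$ constraints. Then there is $\rho>0$ such that the origin is isolated among the points of $\mathcal N_\rho$ satisfying the directional constraints.

The matrix $S:=dd^T+\rho(I-dd^T)$ maps $\mathcal N_1$ onto $\mathcal N_\rho$. Replace each directional constraint function $\phi$ by $\phi(Sz)/\rho$. This preserves its gradient, which is orthogonal to $d$. We obtain a program that agrees with MPEC$(d)$ to first order and has the origin as an isolated feasible point. By Theorem 3.7, (c) fails. $\square$

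By Theorem 4.1 and the Tarski–Seidenberg theorem, the conditions in Theorems 4.2 and 4.3 are semialgebraic in the gradients, for fixed dimensions and index sets.

The same game decides whether the constraints remain solvable under perturbations. Consider the following program in the variables $(\tau,z)\in\mathbb R\times\mathbb R^n$:

$$
\min\ \tau\quad\text{s.t.}\quad L_cz\in\Lambda_c. \tag{13}
$$

**Theorem 4.4** (a) *If the origin is E-stationary for (13), then there is a flat map $r(\tau,z)$ such that $L_cz+r(\tau,z)\in\Lambda_c$ has no solution near the origin with $\tau<0$.*

(b) *Otherwise, there are $\rho,C>0$ with the following property. If $r$ has Lipschitz constant $\rho$ on the ball $\{z\mid\|z\|\le C\|r(0)\|\}$, then $L_cz+r(z)\in\Lambda_c$ has a solution in that ball.*

**Proof.** (a) Apply Theorem 3.7(b), and use the perturbed objective function as the new coordinate $\tau$. This change of coordinates differs from the identity by a flat map.

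(b) Let $\rho_0$ belong to (13), and put $\rho:=\rho_0^2/6$ and $C:=2/\rho_0^2$. Suppose that $r$ violates the assertion. Then $r(0)\ne0$. Replacing $r$ by $r(t\,\cdot)/t$, we may assume that the ball has radius $1/\rho_0$.

On the cone $\{\rho_0\|z\|\le-\tau\}$, define $\tilde r(\tau,z):=|\tau|\,r(z/|\tau|)$ and $\tilde r(0,0):=0$. Its Lipschitz constant is at most

$$
\rho\Big(1+\frac1{\rho_0}\Big)+\sup\|r\|\le\frac{3\rho}{\rho_0}+\frac1{C\rho_0}=\rho_0 .
$$

Extend $\tilde r$ to the whole space with this constant. The origin minimizes $\tau+\rho_0\|z\|$ subject to $L_cz+\tilde r(\tau,z)\in\Lambda_c$, because a feasible point with negative value would give a solution $z/|\tau|$ in the ball. By Theorem 3.7, the origin is E-stationary for (13), a contradiction. $\square$

We next make E-stationarity explicit for $k\le2$. This covers every point at which the rank of the active constraint gradients is at most one less than their number. Convex combinations of branch multipliers were used by Harder [11] under a Guignard-type assumption.

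**Theorem 4.5** *Consider the following condition:*

(P) *a Fritz John multiplier can be selected for every branch in such a way that the convex hull of the selected multipliers does not contain zero.*

*Condition (P) holds if and only if $Lz+a\in\Lambda$ is unsolvable for some $a\in\mathbb R^N$. It implies E-stationarity. If $k\le2$, it is equivalent to E-stationarity.*

**Proof.** Write $\Lambda$ as the union of the convex cones $\Lambda_B$ belonging to the branches $B$. Up to the sign convention in (2), the Fritz John multipliers of $B$ are the vectors $\Pi^Tw$ with $w\ne0$ polar to $\Pi\Lambda_B$. By Farkas' lemma, $\bar a\notin\Pi\Lambda_B$ if and only if one such $w$ has $w^T\bar a>0$. By strict separation, (P) is therefore equivalent to $\Pi\Lambda\ne\mathbb R^k$. Since $\ker\Pi=\operatorname{range}L$, this proves the first assertion.

If $\bar a\notin\Pi\Lambda$, then (3) with $e(y):=\|y\|_2^2\,\bar a$ has only the solution $0$. Theorem 3.5 gives E-stationarity.

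Conversely, let the origin be E-stationary, and let $e$ be as in Proposition 3.4. Then $\Pi-e$ maps $\Lambda\setminus\{0\}$ into $\mathbb R^k\setminus\{0\}$, so $k\ge1$. The set $\Lambda\setminus\{0\}$ is star-shaped with respect to $(-1,0,\dots,0)$, so this map is null-homotopic. On a sufficiently small multiple of a compact set $Y\subseteq\Lambda\setminus\ker\Pi$, we have $\|e(y)\|<\|\Pi y\|$. Hence

$$
\Pi:Y\to\mathbb R^k\setminus\{0\}\ \text{ is null-homotopic for every such } Y. \tag{14}
$$

For $k=1$, this means that $\Pi$ does not take both signs on $\Lambda$, which is (P).

Let $k=2$, and suppose that $\Pi\Lambda=\mathbb R^2$. The cones $\Lambda_B$ are generated by signed unit vectors. Call the two generators belonging to one index $i\in\beta$ *partners*. Form a graph whose vertices are the generators with nonzero image under $\Pi$. Join two vertices unless they are partners or their images point in opposite directions.

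Each edge is a segment in $\Lambda\setminus\ker\Pi$, and the directions of its image form an arc of length less than $\pi$. Call the edge *proper* if this length is positive. By Carathéodory's theorem, the arcs of the proper edges cover all but finitely many points of the circle. Being closed, they cover the circle.

All proper edges lie in one component. To see this, suppose that proper edges $\{a,a'\}$ and $\{c,c'\}$ lie in different components. The image of $a$ cannot be opposite to the images of both $c$ and $c'$, so $a$ is the partner of one of them. The same holds for $a'$. Any further vertex would then be adjacent to an endpoint of each edge. Hence there are only two edges, and their arcs cannot cover the circle.

By (14), every cycle has winding number zero. We can therefore assign real polar angles to the vertices of this component so that the angles of adjacent vertices differ by less than $\pi$. The lifted arcs fill an interval of length at least $2\pi$. Normalize its left endpoint to $0$, attained at a vertex $a$. Consecutive angles differ by less than $\pi$, so there is a vertex with angle in $(\pi,2\pi)$ and another with angle in $[2\pi,3\pi)$. Neither is adjacent or opposite to $a$. Both must be partners of $a$, which is impossible. $\square$

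The first example shows that E-stationarity is strictly stronger than the directional and the branchwise Fritz John conditions combined.

**Example 4.6** Consider

$$
\min\ -x_0\quad\text{s.t.}\quad y_1-y_2=0,\quad 0\le y_1\perp y_1-x_1+x_0\ge0,\quad 0\le y_2\perp y_2+x_1+x_0\ge0,
$$

with $G=(y_1,y_2)$. Here $k=2$. The critical directions are the feasible vectors with $x_0\ge0$, and all of them have $y=0$. Thus

$$
\lambda^f=0,\qquad\lambda^h=1,\qquad\lambda^G=(1,-1),\qquad\lambda^H=0
$$

is a Fritz John M-multiplier for the active sets of every critical direction. This vector or its negative also serves for three of the four branches. For the branch $H=0$, take $\lambda^f=2$, $\lambda^h=0$, $\lambda^G=(1,1)$, $\lambda^H=(-1,-1)$.

Now add arbitrary constants to all functions, and fix $x_0$ so large that the objective is nonpositive. The complementarity conditions determine $y$ continuously from $x_1$, and $y_1-y_2\to\pm\infty$ as $x_1\to\pm\infty$. So the shifted system is always solvable, and (P) fails. Hence the origin is not a local minimizer of any $C^1$ program with these values and gradients.

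The next example shows that constant perturbations do not suffice in general.

**Example 4.7** A matrix $A$ is a Q-matrix if $0\le x\perp Ax+a\ge0$ is solvable for every $a$. For the program

$$
\min\ \tau\quad\text{s.t.}\quad0\le x\perp Ax\ge0,
$$

condition (P) says that $A$ is not a Q-matrix. Kelly and Watson [13] showed that some $4\times4$ Q-matrix is a limit of matrices which are not Q-matrices. For this matrix, $k=4$ and (P) fails. Nevertheless, the origin is E-stationary, since $\mathcal E$ is closed.

The last two examples concern the smoothness assumptions. First, Theorem 3.7(c) cannot be extended to differentiable data.

**Example 4.8** Let $\psi:\mathbb R^4\to\mathbb R^3$ be a positively homogeneous piecewise linear map, vanishing only at $0$, whose restriction to the sphere represents twice the generator of $\pi_3(S^2)$. This class is nonzero, and its suspension is zero [12, Chapter 4].

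Each component of $\psi$ is a maximum of minima of linear functions [14]. Hence there are linear forms $\ell_i(x,y_1,\dots,y_{i-1})$, $i=1,\dots,l$, with $l\ge1$, and a linear map $h$ such that $\psi(x)=h(x,y(x))$, where $y(x)$ solves $y=\ell(x,y)_+$. Consider

$$
\min\ \tau\quad\text{s.t.}\quad h(x,y)=0,\quad0\le y\perp y-\ell(x,y)\ge0 .
$$

For $C^1$ data that agree with these to first order, the complementarity conditions read $y=\max\{-r^G,\ell(x,y)-r^H\}$, with remainder terms $r^G$ and $r^H$. Near the origin, this is a contraction in $y$ for a suitably weighted maximum norm. It has a continuous solution $y(x)+o(\|(\tau,x)\|)$. For $\tau=-t$ and $\|x\|\le t$, the equality constraints become $\psi(x)+o(t)=0$. They are solvable for small $t$, because $\psi$ is not null-homotopic on the sphere. So the origin is not E-stationary.

On the other hand, let $\Phi(x,y):=(h(x,y),\,y-\ell(x,y)_+)$. Use $x$ and $s:=y-\ell(x,y)_+$ as coordinates, and write $y=y(x,s)$. The maps $(h(x,y(x,\theta s)),s)$, $0\le\theta\le1$, vanish only at the origin and join $(\psi(x),s)$ to $\Phi$. Thus $\Phi$ is null-homotopic on the sphere. Consequently, there is a smooth, compactly supported $\phi$ such that $\Phi+\phi$ has no zero.

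The map $\tau^2\phi((x,y)/\tau^2)$, extended by zero for $\tau=0$, is differentiable everywhere and has derivative zero at the origin. Add its first three components to $h$, and add the others to both $G$ and $H$. The origin becomes the only feasible point, and hence a minimizer.

Second, for general cones $\Lambda$, the flat map in Theorem 3.5 cannot be replaced by an analytic one.

**Example 4.9** Use coordinates $(t,x,u,v,s)$, and let $\Pi$ be the projection onto $(u,v)$. Let $\Lambda$ be the union of $\{|x|\le2t,\ u=v=s=0\}$ and the four sets

$$
\{t\le x\le2t,\ \pm v\ge0,\ s=\pm(|u|+|v|)\},\qquad\{t\le-x\le2t,\ \pm u\ge0,\ s=\pm(|u|+|v|)\}.
$$

Take $e:=\big(t(t+x)_+-ts,\ t(t-x)_+-ts\big)$. If $t=0$, then (3) gives the origin. If $t>0$, then (3) and the sign conditions force $s=u=v=0$, and $e$ does not vanish at such points. So Theorem 3.5(c) holds.

Now let $e$ be analytic with $e(0)=0$ and $e'(0)=0$, and suppose that $0$ is an isolated solution of (3). Then $e(t,x,0,0,0)$ has a nonzero homogeneous part $e^0$ of lowest degree $j$. Suppose that $e^0_2(1,x_0)\ne0$ for some $x_0\in[1,2]$, and let $\pm$ be its sign. For small $t>0$, the contraction

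$$
(u,v)\mapsto e\big(t,tx_0,u,v,\pm(|u|+|v|)\big)
$$

has a fixed point $t^je^0(1,x_0)+o(t^j)$. This yields a solution of (3), which is impossible. Hence the polynomial $e^0_2$ vanishes identically. By symmetry, so does $e_1^0$, a contradiction.

This cone is not of the form arising from (1). We leave open whether analytic data suffice for MPECs.

## 5 Conclusion

For finite-dimensional MPECs with $C^1$ data, we determined which values and gradients can occur at a local minimizer. The answer, E-stationarity, depends only on the combinatorial type of a simplicial map. It is the same for all smoothness classes from $C^1$ to $C^\infty$, and it is closed and semialgebraic for fixed dimensions and active sets. It also shows exactly when first order information guarantees the assumption, or the conclusion, of the M-stationarity theorem of Ye, Flegel and Kanzow. We obtained an explicit multiplier form only for $k\le2$, and that form is no longer necessary for $k=4$.
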